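# Best Possible Bonferroni-Type Bounds on FWER in Normal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bonferroni procedure can be very conservative for correlated normal statistics, and a standard response is to sharpen the union bound with joint rejection probabilities of some order $m$. We determine how far this approach can go. For $n$ equicorrelated statistics, we identify the best bound of every order up to an absolute constant. For fixed $\rho\in(0,1)$, it stays at the nominal level until $m$ is about $n^{(1-\rho)/2}$, and it reaches the order of the true familywise error rate (FWER) only when $m$ is of order $\sqrt n$. For arbitrary correlation matrices with smallest eigenvalue at least $\delta$, we give an asymptotic formula for the best binomial moment bound on FWER and $k$-FWER, under a mild clustering condition. If FWER tends to zero, then the best such bound of order at most $n^{\delta/2-\varepsilon}$ still tends to the nominal level. The exponent $\delta/2$ is sharp.

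*MSC subject classifications:* Primary 62J15; secondary 60E15, 60G15.

*Keywords:* Multiple testing under dependence, familywise error rate, Bonferroni-type inequalities, moment problem.

## 1. Introduction

Test statistics in genetics, imaging and multi-arm trials are often strongly correlated. False rejections then arrive in groups, and the Bonferroni procedure spends only a small part of its error budget. Efron [9] discusses how correlation changes the distribution of the number of false rejections.

For equicorrelated normal statistics, Das and Bhandari [5] obtained the asymptotic bound $\alpha(1-\rho)$ on the Bonferroni FWER. Dey and Bhandari [8] showed that the limit is zero for every $\rho>0$. Under weak dependence, by contrast, a slightly adjusted Bonferroni procedure is asymptotically exact [6].

Dey [7] sought bounds for a finite number of tests, using the second-order inequalities of Kwerel [18] and Kounias [17]. That paper closes by discussing bounds from joint probabilities up to a level $m\ll n$, and it asks for bounds on $k$-FWER under arbitrary dependence. Many inequalities of higher order exist; see Hoover [14] and Galambos and Simonelli [12]. The best one of a given order solves a linear program [22], which has closed-form solutions for small orders [4]. These results do not tell us how large $m$ must be before the conservativeness becomes visible.

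Two extreme cases are understood. For independent tests, inclusion–exclusion stopped at an odd order $m$ has error at most $\alpha^{m+1}/(m+1)!$ for every $n$; see [1] for a treatment of independent events through the moment problem. For the worst possible events, Linial and Nisan [21] showed that order $\sqrt n$ is necessary and sufficient; see also [16]. To our knowledge, the best bound of general order has not been determined for correlated normal tests.

We determine it here. For any fixed $\rho\in(0,1)$, the equicorrelated model needs order $\sqrt n$ for constant relative accuracy, as the worst case does. The reason is that, given one false rejection, the logarithm of the number of false rejections is widely spread. As in Stieltjes' lognormal example, the moments of such a distribution say little about its mass near zero. We show that this mechanism operates for every well-conditioned correlation matrix under which FWER vanishes.

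Section 2 fixes the notation and recalls earlier results. Sections 3 and 4 treat the equicorrelated and general setups. Section 5 gives examples, and Section 6 lists what remains open. The theorems are proved in the Appendix.

## 2. Preliminaries

Under the global null, let $X\sim\mathcal N_n(0,R)$, where $R=(\rho_{ij})$ is a correlation matrix and $n\ge2$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For $\alpha\in(0,1)$, put $c_j=\Phi^{-1}(1-\alpha/j)$ and $c=c_n$. Define
$$A_i=\{X_i>c\},\qquad N=\sum_{i=1}^n\mathbf 1_{A_i},\qquad F_j=\mathbb P(A_1\cup\dots\cup A_j).$$
Then $\mathbb EN=\alpha$ and $\mathrm{FWER}=F_n$. The $k$-FWER of Lehmann and Romano [20] is $\mathbb P(N\ge k)$.

The binomial moments are
$$S_j=\sum_{i_1<\dots<i_j}\mathbb P(A_{i_1}\cap\dots\cap A_{i_j})=\mathbb E\binom Nj .$$
For $1\le m\le n$, let $B_{m,k}$ be the largest value of $\mathbb P(N'\ge k)$ over all variables $N'$ on $\{0,\dots,n\}$ with the same $S_1,\dots,S_m$ as $N$. Write $B_m=B_{m,1}$. Thus $B_m$ is the best bound on FWER that follows from $S_1,\dots,S_m$ by an inequality valid for all events. Linear programming duality gives
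$$B_{m,k}=\min\big\{\mathbb E\,q(N):\ \deg q\le m,\ \ q(j)\ge\mathbf 1\{j\ge k\}\text{ for }j=0,\dots,n\big\}.\tag{1}$$
In particular, $\mathrm{FWER}\le B_m\le\alpha$ and $B_{m,k}\le\alpha/k$.

In the *equicorrelated setup*, $\rho_{ij}=\rho\in[0,1)$ for $i\ne j$. There, a uniformly random subset of size $N'$ reproduces every intersection probability of order at most $m$. Hence $B_m$ is also the best bound obtainable from *all* these probabilities, by weighted, graph-based or nonlinear inequalities.

For equicorrelated tests, Hoover's bound [14] of order $d$ is
$$\mathrm{FWER}\le H_d:=F_d+(n-d)(F_d-F_{d-1}),\qquad F_0=0.$$
Here $H_1=\alpha$, while $H_2$ coincides with the bounds of Kwerel, Kounias and Hunter [15]. It has the following form.

**Theorem 2.1** (Dey [7]). *In the equicorrelated setup,*
$$\mathrm{FWER}\le H_2=\alpha-\frac{(n-1)\alpha^2}{n^2}-\frac{n-1}{2\pi}\int_0^\rho\frac{e^{-c^2/(1+z)}}{\sqrt{1-z^2}}\,dz .$$

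For fixed $\rho\in(0,1)$, this bound tends to $\alpha$, whereas FWER tends to zero [8]. For high orders, the following is known.

**Theorem 2.2** (Linial and Nisan [21]). *Suppose two families of $n$ events have the same intersection probabilities up to order $m$. The ratio of the probabilities of their unions is $O(n/m^2)$ if $m\le\sqrt n$, and $1+O(e^{-2m/\sqrt n})$ if $m\ge\sqrt n$.*

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Table 1 places the new results.

**Table 1.** Bonferroni-type bounds on FWER

| Setup | Order two | Best bound of every order |
|---|---|---|
| Equicorrelated, non-asymptotic | Theorem 2.1 [7] | Theorem 3.1 |
| Equicorrelated, asymptotic | tends to $\alpha$ | Theorem 3.2, Corollary 3.1 |
| General | [7, Section 4] | Theorems 4.1, 4.2 (from $S_1,\dots,S_m$) |

## 3. Best Bounds on FWER in the Equicorrelated Setup

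Our first result says that the best inequality of order $m$ is as strong as Hoover's inequality of order $m^2$, up to a constant factor.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $n\ge2$, $\alpha\in(0,1)$, $\rho\in[0,1)$ and $1\le m\le n$,*
$$C^{-1}H_d\le B_m\le C\,H_d,\qquad d=\min(m^2,n).$$

The upper bound comes from an explicit inequality built from Chebyshev polynomials, in the spirit of [21]. The main content is the lower bound, which applies to every inequality of order $m$.

For a fixed correlation, one expression describes $B_m$ in both relative and absolute terms.

**Theorem 3.2.** *Fix $\alpha,\rho\in(0,1)$. With $d=\min(m^2,n)$, put*
$$\Psi_m=\bar\Phi\left(\frac{c_d-c\sqrt{1-\rho}}{\sqrt\rho}\right).$$
*Then $B_m\asymp\Psi_m$, with constants depending only on $\alpha$ and $\rho$. Moreover,*
$$\max_{1\le m\le n}|B_m-\alpha\Psi_m|\to0\qquad\text{as }n\to\infty .$$

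**Corollary 3.1.** *Fix $\alpha,\rho\in(0,1)$ and let $n\to\infty$.*

1. *If $m^2=n^{1-\rho}\exp\big\{(t+o(1))\sqrt{2\rho(1-\rho)\log n}\big\}$ with $t\in\mathbb R$, then $B_m\to\alpha\bar\Phi(t)$.*
2. *If $m=n^{\beta+o(1)}$ with $(1-\rho)/2\le\beta\le1/2$, then $B_m=n^{-(\sqrt{2\beta}-\sqrt{1-\rho})^2/\rho+o(1)}$.*
3. *If $m=o(\sqrt n)$, then $B_m/\mathrm{FWER}\to\infty$.*

So the weakness of Theorem 2.1 for large $n$ is shared by every inequality of order at most $n^{(1-\rho)/2-\varepsilon}$. None of them recovers even the bound $\alpha(1-\rho)$ of [5]. By Theorem 2.2, the order $\sqrt n$ in part 3 is sharp.

## 4. Best Bounds on FWER in the General Setup

Now let $R=R_n$ be any sequence of correlation matrices with smallest eigenvalues at least a fixed $\delta\in(0,1)$. Negative correlations are allowed. The level $\alpha$ and the integer $k\ge1$ are fixed.

For $t\ge1$, let $b(t)$ be the largest number of the $X_i$ that can each have correlation at least $t^{-1/2}$ with one linear combination of $X_1,\dots,X_n$. Define the *resolution of order $m$* by
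$$r_m=\inf_{t\ge c^4}\frac{b(t)}{\min(t,m)^2}.$$
Put $K=\exp\{(\log\log n)^3\}$, which is $n^{o(1)}$.

**Theorem 4.1.** *Suppose that*
$$\mathbb E[N;\,N\le K]\to0.\tag{2}$$
*Then, uniformly in $1\le m\le n$,*
$$B_{m,k}=\frac1k\,\mathbb E[N;\,N\le r_m]+o(1).$$

Condition (2) holds whenever $K\cdot\mathrm{FWER}\to0$. By Slepian's inequality and Theorem 3.2, this includes all setups whose correlations are bounded below by a positive constant.

The union bound counts an outcome with $N$ false rejections $N$ times. Theorem 4.1 says that the best inequality of order $m$ removes this overcounting when $N>r_m$, and removes essentially none of it when $N\le r_m$.

The next result needs no rate of decay for FWER.

**Theorem 4.2.** *Suppose $\mathrm{FWER}\to0$ and $m\le n^{\delta/2-\varepsilon}$ for a fixed $\varepsilon>0$. Then $B_{m,k}\to\alpha/k$.*

Corollary 3.1 with $\rho=1-\delta$ shows that the exponent $\delta/2$ cannot be increased. Since $\mathrm{FWER}\le B_m$, applying Theorem 4.2 along subsequences gives the following.

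**Corollary 4.1.** *If the smallest eigenvalues are at least $\delta$ and $m\le n^{\delta/2-\varepsilon}$, then $\liminf B_m>0$.*

Thus binomial moments of these orders can never certify that FWER tends to zero.

## 5. Examples

In this section $m=n^{\beta+o(1)}$. We use the identity
$$\mathbb E[N;\,N\le r]=\alpha\cdot\frac1n\sum_{i=1}^n\mathbb P(N\le r\mid A_i).$$

**Example 1 (factor models).** Let $X_i=\langle\lambda_i,\theta\rangle+\sqrt{1-|\lambda_i|^2}\,Z_i$. Here $\theta$ is a standard normal vector of fixed dimension, the $Z_i$ are independent standard normals independent of $\theta$, and $|\lambda_i|^2\le1-\delta$. Suppose the empirical law of the loadings converges to a law $\pi$ with no atom at zero. Then $b(c^4)\asymp n$, so $r_m\asymp n/m^2$.

Given $A_i$, we have $\theta=c\lambda_i+O_P(1)$. Test $j$ then rejects with conditional probability $n^{-e_{ij}+o_P(1)}$, where
$$e_{ij}=\frac{(1-\langle\lambda_i,\lambda_j\rangle)^2}{1-|\lambda_j|^2}\ge1-|\lambda_i|^2,$$
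with equality when $\lambda_j=\lambda_i$. Any fixed neighbourhood of a typical loading contains a positive fraction of the loadings. Hence $N=n^{|\lambda_i|^2+o_P(1)}$ for a uniformly chosen $i$, and (2) holds. If $\pi\{|\lambda|^2=1-2\beta\}=0$, Theorem 4.1 gives
$$B_m\to\alpha\,\pi\{|\lambda|^2\le1-2\beta\}.$$

**Example 2 (blocks).** Take independent blocks of a common size $n^{a+o(1)}$, with correlation $\rho\in(0,1)$ inside each block and $1-\rho<a\le1$. For $t\ge c^4$, we have $b(t)=n^{o(1)}\min(n,tn^a)$. The upper bound holds because $b(t)$ is at most $t$ times the largest eigenvalue of $R$. For the lower bound, sum the statistics in $\lfloor\rho t\rfloor$ blocks, or in all blocks if there are fewer.

Thus $r_m=n^{\min(1-2\beta,\,a-\beta)+o(1)}$. Given $A_i$, we have $N=n^{a-1+\rho+o_P(1)}$. So $B_m\to\alpha$ if $\beta<\beta_*$, and $B_m\to0$ if $\beta>\beta_*$, where
$$\beta_*=\min\{1-\rho,\ (2-a-\rho)/2\}.$$

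**Example 3 (unequal weights).** Without exchangeability, the individual intersection probabilities can carry much more information than their sums. Take one factor with loadings $\sqrt\rho\in(0,1)$, except on a set $T$ of $\lfloor n/\log n\rfloor$ tests with loading $c^{-3/2}$. By Example 1, $B_m\to\alpha$ for $\beta<(1-\rho)/2$.

Let $N_T$ count the rejections in $T$. For every $a>0$, we have the third-order inequality
$$\mathbf 1\{N\ge1\}\le N_T+(N-N_T)(1-N_T/a)^2 .$$
Let $p_T(\theta)$ be the conditional rejection probability in $T$, and choose $a=|T|\,p_T(c\sqrt\rho)$. Then $\log a\sim\sqrt{\rho c}\to\infty$.

Given $A_i$ with $i\notin T$, the variable $\theta-c\sqrt\rho$ has bounded exponential moments. Also, $\log p_T$ is increasing, with slope $O(c^{-1/2})$ on $[0,\infty)$. Therefore $N_T/a\to1$ in conditional mean square. Since $\mathbb EN_T\to0$, the expectation of the right side tends to zero. The restriction to $S_1,\dots,S_m$ in Section 4 is therefore necessary.

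## 6. Concluding Remarks

For equicorrelated normal tests, we have found the strength of all upper bounds based on joint rejection probabilities up to a given order. For general well-conditioned matrices with strong clustering, we have done the same for binomial moment bounds. These results concern inequalities valid for all events. Methods that use normality directly, such as numerical integration or comparison inequalities, are not subject to them.

The constant in Theorem 3.1 has not been optimized, and the proof gives a very large value. We do not know whether the eigenvalue condition in Section 4 can be replaced by a bound on $\max_{i\ne j}\rho_{ij}$. Example 3 leaves open the best weighted inequality for a general matrix. We have not treated lower bounds on FWER.

## Appendix

We use three elementary facts throughout. First, the normal hazard $h=\phi/\bar\Phi$ satisfies $0<h'<1$, and $z<h(z)\le z+1$ for $z\ge0$. Hence
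$$\log\frac{\bar\Phi(z')}{\bar\Phi(z)}=\int_{z'}^zh\ \ge\ \frac{z(z-z')}2\qquad(0\le z'\le z).\tag{3}$$

Second, the identity behind Theorem 2.1 is
$$\mathbb P(A_i\cap A_j)=\frac{\alpha^2}{n^2}+\frac1{2\pi}\int_0^{\rho_{ij}}\frac{e^{-c^2/(1+z)}}{\sqrt{1-z^2}}\,dz.$$
For $\rho_{ij}\ge0$, the last term is at most $\phi(c)^2e^{\rho_{ij}c^2}\arcsin\rho_{ij}$. Since $\phi(c)\le(1+c)\alpha/n$,
$$\mathbb P(A_i\cap A_j)\le19\alpha^2/n^2\qquad\text{whenever }\rho_{ij}c^2\le1.\tag{4}$$

Third, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
$$J_\ell(y)=\Big(\frac{1-T_\ell(1-2y)}{2\ell^2y}\Big)^2,\qquad\text{so that}\qquad J_\ell(\sin^2t)=\Big(\frac{\sin\ell t}{\ell\sin t}\Big)^4.$$
This polynomial has degree $2\ell-2$, is nonnegative on $\mathbb R$, and has $J_\ell(0)=1$. It satisfies
$$J_\ell(y)\le\min\{1,(\ell^2y)^{-2}\}\ \text{ on }[0,1],\qquad J_\ell(y)\le(4y)^{2\ell}\ \text{ on }[1,\infty).\tag{5}$$

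### A.1. Proof of Theorem 3.1

We need an interpolation lemma. Square nodes are used for a related purpose by Špalek [23]. Stretching them slightly makes the weights decay.

**Lemma A.1.** *Let $0<y_1\le\dots\le y_m$ and $x_j=j^2y_j$. If $P$ is a polynomial of degree less than $m$, and $w\in\mathbb C$ has $|w|\le y_1$, then*
$$|P(w)|\le8\sum_{j=1}^m|P(x_j)|\prod_{i\le j}\frac{y_i}{y_j}.$$

*Proof.* We have $|w-x_i|\le i^2y_i(1+i^{-2})$ and $\prod_i(1+i^{-2})<4$. Also, $|x_j-x_i|\ge|j^2-i^2|\,y_{\max(i,j)}$. Finally,
$$\prod_{i\le m,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$
Insert these bounds in Lagrange's interpolation formula. ∎

All constants in this subsection are absolute. Both $B_m$ and $H_d$ lie in $[F_n,\alpha]$, and both equal $\alpha$ when $m=1$. If $\rho c^2\le1$, then (4) gives $F_n\ge\alpha^2/\mathbb EN^2\ge\alpha/20$, which proves the theorem. So assume $m\ge2$ and $\rho c^2>1$.

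Put $\sigma=\sqrt{1-\rho}$, and write $X_i=\sqrt\rho\,\theta+\sigma Z_i$ with independent standard normals. Let $\zeta=(c-\sqrt\rho\,\theta)/\sigma$ and $p=\bar\Phi(\zeta)$. Given $\theta$, the count $N$ is $\mathrm{Bin}(n,p)$. Therefore
$$F_n\asymp\mathbb E\min(1,np),\qquad H_d=F_d+(n-d)\,\mathbb E[p(1-p)^{d-1}].$$
Let $f$ be the density of $\zeta\sim\mathcal N(c/\sigma,\rho/\sigma^2)$, and let $g$ be the $\mathcal N(\sigma c,\rho)$ density. Completing the square gives
$$\nu(dz):=n\bar\Phi(z)f(z)\,dz=n\sigma\phi(c)\,\frac{g(z)}{h(z)}\,dz.\tag{6}$$

**Step 1: upper bounds.** Put
$$I=\mathbb E\big[np(1-p)\min\{1,(m^2p)^{-2}\}\big].$$
With $\ell=\lfloor m/2\rfloor$, the polynomial
$$q(x)=1+(x-1)(1-x/n)J_\ell(x/n)$$
is feasible in (1) for $k=1$, and $q(0)=0$. Let $N'$ be $\mathrm{Bin}(n-2,p)$ given $p$. Then
$$B_m\le F_n+\mathbb E\Big[N\Big(1-\frac Nn\Big)J_\ell\Big(\frac Nn\Big)\Big]=F_n+(n-1)\,\mathbb E\Big[p(1-p)J_\ell\Big(\frac{1+N'}n\Big)\Big].$$
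Since $\mathbb E[(1+N')^{-2}\mid p]\le2/\{n(n-1)p^2\}$, (5) gives $B_m\lesssim F_n+I$.

We also have $H_d\lesssim F_n+I$. This is clear if $d=n$. Otherwise $d=m^2\ge4$, and $(1-p)^{d-1}\le(1-p)e^{-dp/2}$.

If $m^2>n/12$, then $I\le12\,\mathbb E\min(1,np)\lesssim F_n$, and the theorem follows. So assume $m^2\le n/12$. Define $z_1,z_2,z_*$ by
$$\bar\Phi(z_1)=\frac1{6m^2},\qquad\bar\Phi(z_2)=\frac1{12m^2},\qquad z_*=\max(z_1,\sigma c),$$
and put $V=\nu([z_*,\infty))$. Then $1<z_1<z_2<c$ and $z_2-z_1\asymp1/z_1$.

On $\{\zeta\ge z_*\}$ we have $(1-p)^{d-1}\ge5/6$, so $H_d\gtrsim V$. It now suffices to prove $I\lesssim V\lesssim B_m$, for then
$$B_m\asymp F_n+V\asymp H_d.\tag{7}$$

**Step 2: $I\lesssim V$.** The density $f$ increases on $(-\infty,z_2]$. By (3), $\int_{-\infty}^{z_1}\Phi/\bar\Phi\lesssim m^2/z_1$. So the part of $I$ from $\{\zeta<z_1\}$ is at most
$$\frac{nf(z_1)}{m^4}\int_{-\infty}^{z_1}\frac{\Phi}{\bar\Phi}\ \lesssim\ \frac{nf(z_1)}{m^2z_1}\ \lesssim\ \nu([z_1,z_2]).$$
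Thus $I\lesssim\nu([z_1,\infty))$, which equals $V$ if $z_1\ge\sigma c$.

If $z_1<\sigma c$, use $h(z)\asymp z$ for $z\ge1$, and $\sigma c/z\le1+(\sigma c-z)$ for $1\le z\le\sigma c$. Since $g$ has variance at most one,
$$\int_{z_1}^{\sigma c}\frac gh\lesssim\frac1{\sigma c}\lesssim\int_{\sigma c}^{\sigma c+1}\frac gh .$$
By (6), $\nu([z_1,\infty))\lesssim V$.

**Step 3: $V\lesssim B_m$.** Let $q$ be optimal in (1). Since $B_m<1$, we have $q(0)<1$. The polynomial $(q-q(0))/(1-q(0))$ is feasible and has no larger expectation, so we may assume $q(0)=0$. Then
$$\mathbb E[q(N)\mid p]=np\,q(1)P(p),$$
where $\deg P<m$, $P(0)=1$ and $P\ge0$ on $[0,1]$. Since $q(1)\ge1$, (6) gives
$$B_m\ge\int_0^1P(p)\,\omega(p)\frac{dp}p,\qquad\text{where }\ \omega(\bar\Phi(z))=n\sigma\phi(c)\frac{g(z)}{h(z)^2}.$$

Let $z\ge z_*$ and $p=\bar\Phi(z)$. Then $\rho z^2\ge1/2$: use $z\ge1$ if $\rho\ge1/2$, and $z\ge\sigma c$ otherwise. Take $a\ge1$ with $ap\le1/2$, and define $z'$ by $\bar\Phi(z')=ap$. Using $h(z')\le h(z)$, $z\ge\sigma c$ and (3),
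$$\frac{\omega(p)}{\omega(ap)}\le\exp\frac{(z-z')^2}{2\rho}\le\exp\frac{2\log^2a}{\rho z^2}\le e^{4\log^2a}.$$

Apply Lemma A.1 at $w=0$ with $y_j=p\,e^{1-1/\sqrt j}$. The nodes are $a_jp$, where $a_j=j^2e^{1-1/\sqrt j}$, and they lie below $e/6<1/2$. Since $\sum_{i\le j}i^{-1/2}\ge2\sqrt j-2$, we obtain
$$1\le8e^2\sum_{j=1}^me^{-\sqrt j}P(a_jp).$$
Integrate against $\omega(p)\,dp/p$ over $p\le\bar\Phi(z_*)$, and change the variable to $a_jp$ in the $j$th term. This yields
$$V\le8e^2B_m\sum_{j\ge1}\exp\{-\sqrt j+4\log^2(ej^2)\}.$$
The series converges, which proves (7). ∎

### A.2. Proof of Theorem 4.1

From now on $n$ is large, and constants may depend on $\alpha,\delta,k$. Put $b_0=b(c^4)$ and $L=1+\log_2n$. For $E\subset(0,\infty)$, write $\operatorname{len}(E)=\int_Edx/x$.

We use four lemmas. The first is a form of Beurling's minimum modulus estimate [2], for which we include a proof.

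**Lemma A.2.** *Let $P$ be a real polynomial with $P(0)=1$ and $|P(w)|\le e^D$ for complex $|w|\le Q$. Let $0<\eta\le1/2$, and put $E=\{x\in[0,Q/2]:|P(x)|\le e^{-\eta}\}$. Then*
$$\operatorname{len}(E)\le2\log\frac{2(D+\eta)}\eta,$$
*and $E$ is a union of at most $\log_2(2e^{2D}/\eta)$ closed intervals, possibly degenerate.*

*Proof.* The function
$$u(w)=\operatorname{Re}\exp\Big(-\frac12\int_E\frac{dx}{x-w}\Big)$$
is harmonic off $E$. The exponent has imaginary part in $[-\pi/2,\pi/2]$, so $u\ge0$. On $|w|=Q$ the exponent has modulus at most $1/2$, so $u\ge1/2$ there.

The maximum principle on $\{|w|<Q\}\setminus E$ gives $\log|P|+\eta\le2(D+\eta)u$. At $w=0$ this reads $\eta\le2(D+\eta)e^{-\operatorname{len}(E)/2}$.

Each component of $E$ begins at a zero of $P^2-e^{-2\eta}$. This polynomial is at least $\eta$ at the origin, and has modulus at most $2e^{2D}$ on $|w|=Q$. Jensen's formula gives the stated bound on its zeros in $|w|\le Q/2$. ∎

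We use two representations of $X$. In the first, $X_i=\langle v_i,\xi\rangle$ with unit vectors $v_i$ and a standard normal vector $\xi$. Then
$$b(t)=\max_{|u|^2\le t}\#\{i:\langle v_i,u\rangle\ge1\}.$$
In the second, $X=W+\sqrt\delta Z$ with independent $W\sim\mathcal N(0,R-\delta I_n)$ and $Z\sim\mathcal N(0,I_n)$. Given $W$, the $A_i$ are independent with probabilities $\bar\Phi(\zeta_i)$, where $\zeta_i=(c-W_i)/\sqrt\delta$.

We also use Gaussian isoperimetry [3]: if $\mathbb P(\xi\in A)=\Phi(a)$, then $\mathbb P(\operatorname{dist}(\xi,A)\le s)\ge\Phi(a+s)$ for $s\ge0$.

**Lemma A.3.** *For all $t\ge1$ and all integers $1\le j\le b(t)/4$,*
$$\mathbb P(N=j)\ge e^{-4tc^2}.$$
*For all $t\ge1$, we also have $\mathbb P(N>16b(t))\le e^{-t/(2c^2)}$.*

*Proof.* We begin with the second claim. The expected number of coordinates above $c-1/c$ is at most $\alpha e^{h(c)/c}<8$. So the set $A$ on which there are at most 15 such coordinates has probability at least $1/2$.

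Outside an event of probability $e^{-t/(2c^2)}$, we can write $\xi=\xi'+u/c$ with $\xi'\in A$ and $|u|^2\le t$. All but 15 of the rejected indices then satisfy $\langle v_i,u\rangle\ge1$. Hence $N\le15+b(t)\le16b(t)$.

For the first claim, take $u$ attaining $b(t)$. Given $\langle\xi,u\rangle/|u|>c\sqrt t$, each of the $b(t)$ corresponding tests rejects with probability at least $1/2$. At least a quarter of them therefore reject with conditional probability at least $1/3$. Thus
$$\mathbb P(N\ge j)\ge\bar\Phi(c\sqrt t)/3\ge e^{-tc^2},\qquad\mathbb P(N<j)\ge1-\alpha.$$

The $j$th largest coordinate $M$ is a 1-Lipschitz function of $\xi$. Since $\phi\ge\frac12\min(\Phi,\bar\Phi)$, isoperimetry gives
$$\tfrac12e^{-tc^2}\le\liminf_{s\downarrow0}\frac{\mathbb P(c<M\le c+s)}s\le\frac1{\sqrt\delta}\sum_i\mathbb E\big[\phi(\zeta_i);\,N-\mathbf 1_{A_i}=j-1\big].$$
The last step uses that two coordinates lie in $(c,c+s]$ with probability $O(s^2)$.

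Since $\phi^2\le\bar\Phi$, Cauchy–Schwarz bounds each expectation by $\mathbb P(N=j)^{1/2}$. Hence $\mathbb P(N=j)\ge\delta e^{-2tc^2}/(4n^2)$, and $c^2\sim2\log n$ completes the proof. ∎

**Lemma A.4.** *If $\mathrm{FWER}\to0$, then $\mathbb E[N;\,N>b_0n^{-\delta+\varepsilon}]\to0$ for each $\varepsilon\in(0,1)$.*

*Proof.* Let $N'$ count the rejected indices $j$ with $Z_j\ge(1-\varepsilon/3)c\sqrt\delta$. Given $X_j=x$, we have $Z_j\sim\mathcal N(x\sqrt\delta,1-\delta)$. Hence
$$\mathbb E[N;\,N'<N/2]\le2\,\mathbb E(N-N')\to0.$$

For each $i$, at most $b_0$ indices $j$ have $\rho_{ij}\ge c^{-2}$. For these we use the independence of $Z_j$ and $X_i$ when $j\neq i$. For the others we use (4). This gives
$$\mathbb E[N'\mid A_i]\le20+b_0n^{-\delta+2\varepsilon/3}.$$

Choose $K'\to\infty$ with $K'\cdot\mathrm{FWER}\to0$, and put $x=\max(K',b_0n^{-\delta+\varepsilon})$. Then
$$\mathbb E[N;\,N'\ge x/2]\le\frac{2\,\mathbb E[NN']}x\le\frac{40}{K'}+2n^{-\varepsilon/3}\to0.$$
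Finally, $\mathbb E[N;\,N\le K']\le K'\cdot\mathrm{FWER}\to0$. ∎

The last lemma says that $\log N$ is widely spread under the size-biased law. It is a variant of the anti-concentration theorem of Eldan and Lee [11] and Lehec [19]. The reduction to one dimension by convex rearrangement follows Gozlan, Madiman, Roberto and Samson [13].

**Lemma A.5.** *Let $y\ge16$ and $0<\tau\le1/2$. If $E\subset[y,\infty)$ is a union of $s$ intervals, then*
$$\mathbb E[N;\,N\in E]\lesssim\frac{\operatorname{len}(E)+s\tau}{\sqrt{\log y}}+\frac1{\tau^2y}+\frac{n^{-\delta/5}}\tau .$$

*Proof.* We first approximate $N$ by a power of a convex function. Put $z_0=c\sqrt\delta/2$ and $\gamma=z_0^2\asymp\log n$. The function $\bar\Phi^{1/\gamma}$ is convex on $[z_0,\infty)$, because $h^2/\gamma\ge1>h'$ there. Extend it to the left of $z_0$ by its tangent line, and call the result $\chi$. Define
$$\Lambda_0=\sum_i\bar\Phi(\zeta_i)=\mathbb E[N\mid W],\qquad\Lambda=\sum_i\chi(\zeta_i)^\gamma .$$

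For $u\ge0$, both $\chi(z_0-u)^\gamma$ and $\bar\Phi(z_0-u)$ are at most $\bar\Phi(z_0)e^{h(z_0)u}$. Each $\zeta_i$ has the density $f$ of (6) with $\rho=1-\delta$, and $f(z_0-u)\le f(z_0)e^{-2z_0u}$. Therefore, by (6),
$$\mathbb E|\Lambda-\Lambda_0|\le n\bar\Phi(z_0)\int_0^\infty e^{h(z_0)u}f(z_0-u)\,du\le n\bar\Phi(z_0)f(z_0)\le n^{-\delta/5}.\tag{8}$$
In particular, $\mathbb E\Lambda\le1$.

Conditional independence gives $\mathbb E(N-\Lambda_0)^2\le\alpha$. If $|N-\Lambda|>\tau N$, then $|N-\Lambda_0|$ or $|\Lambda-\Lambda_0|$ exceeds $\tau N/2$. Hence
$$\mathbb E[N;\,N\ge y,\ |N-\Lambda|>\tau N]\le\frac4{\tau^2y}+\frac{2n^{-\delta/5}}\tau.\tag{9}$$

Next we bound the density of $\Lambda$. The variable $\Lambda^{1/\gamma}$ is an $\ell_\gamma$ norm of positive convex functions of $W$, so it is convex in $W$. By Ehrhard's inequality [10], $t\mapsto\Phi^{-1}(\mathbb P(\Lambda^{1/\gamma}\le t))$ is concave. Thus $\Lambda$ has the law of $\psi(G)^\gamma$, where $G$ is standard normal and $\psi$ is convex, nondecreasing and unbounded. Markov's inequality gives $\psi(0)^\gamma\le2$.

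For $8\le x\le2n$, let $u=u(x)>0$ solve $\psi(u)^\gamma=x$. Put $a=\gamma\psi'(u)/\psi(u)$, using the right derivative. Then
$$\mathbb E[\Lambda;\,\Lambda\in dx]=\frac{x\phi(u)}a\cdot\frac{dx}x.$$
Convexity and $\log x\lesssim\gamma$ give
$$a\ge\frac{\gamma\{1-(2/x)^{1/\gamma}\}}u\gtrsim\frac{\log x}u .$$
The tangent line to $\psi$ at $u$ gives
$$1\ge\mathbb E\Lambda\ge x\int_{\mathbb R}(1+at/\gamma)_+^\gamma\,\phi(u+t)\,dt.\tag{10}$$

We claim that $x\phi(u)/a\lesssim1/\sqrt{\log x}$. If $u\ge2\sqrt{\log x}$, then $x\phi(u)/a\lesssim ue^{-u^2/4}/\log x$, which suffices. Otherwise $a\gtrsim\sqrt{\log x}$. Put $t_0=\min(1,\sqrt\gamma/a)$, and apply the arithmetic–geometric mean inequality to the values at $t$ and $-t$ in (10). This gives
$$1\ge x\phi(u)\int_{-t_0}^{t_0}(1-a^2t^2/\gamma^2)^{\gamma/2}e^{-t^2/2}\,dt\gtrsim x\phi(u)\,t_0 .$$
So $x\phi(u)/a\lesssim1/\min(a,\sqrt\gamma)$, and the claim follows.

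Finally, we may assume $E\subset[y,n]$. If $N\in E$ and $|N-\Lambda|\le\tau N$, then $N\le2\Lambda$. Moreover, $\Lambda$ then lies in an enlarged set $E'\subset[y/2,2n]$ with $\operatorname{len}(E')\le\operatorname{len}(E)+3s\tau$. Integrate the density bound over $E'$ and add (9). ∎

We now prove the theorem. Condition (2) implies $\mathrm{FWER}\le\mathbb E[N;N\le K]+\alpha/K\to0$. Lemma A.5 with $y=K$ and $\tau=K^{-1/4}$, together with (2), shows that
$$\mathbb E[N;\,N\in E]\to0\tag{11}$$
whenever $E$ is a union of $O(\log^3n)$ intervals and $\operatorname{len}(E)=O(\log\log n)$. Fix any sequence of orders $m$, and write $r=r_m$.

**Lower bound.** Let $q$ be optimal in (1). Then $q(j)\le\alpha/\mathbb P(N=j)$ for every $j$, and so $0\le q(0)\le\alpha+o(1)$. Define
$$P(x)=\frac k{x+k}\cdot\frac{q(x+k)-q(0)}{q(k)-q(0)}.$$
This is a polynomial of degree less than $m$, with $P(0)=1$. For integers $k\le j\le n$,
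$$0\le P(j-k)\lesssim1/\mathbb P(N=j).\tag{12}$$
Since $q(k)\ge1$, we also have
$$B_{m,k}\ge q(0)\,\mathbb P(N=0)+\frac{1-q(0)}k\,\mathbb E[N\,P(N-k);\,N\ge k].\tag{13}$$

By (2), there is nothing to prove if $r<K$. Otherwise, put $Q=\lfloor r/\log^6n\rfloor$ and use the integer nodes
$$x_j=j^2y_j,\qquad y_j=Q(1+\lfloor\log_2j\rfloor),\qquad1\le j\le m.$$
Considering only the factors with $i\le j/2$, we get
$$\prod_{i\le j}\frac{y_i}{y_j}\le\exp\Big(-\frac{\lfloor j/2\rfloor}{1+\log_2j}\Big)\le e^{1-j/(2L)}.\tag{14}$$

Let $t_j=c^4+j/(8c^2L)$. By the definition of $r$,
$$\frac{b(t_j)}4\ge\frac{rj^2}{256c^4L^2}\ge2QLj^2\ge x_j+k .$$
Lemma A.3 and (12) give $|P(x_j)|\lesssim\exp\{4c^6+j/(2L)\}$. Lemma A.1 and (14) then give $|P(w)|\le e^{5c^6}$ for $|w|\le Q$.

Let $E$ be the set in Lemma A.2, with $D=5c^6$ and $\eta=1/\log n$. Then (11) applies to $(k+E)\cup[Q/2,r]$. For every other integer $j\in[K,r]$, we have $P(j-k)\ge e^{-\eta}$. Hence
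$$\mathbb E[N\,P(N-k);\,N\ge k]\ge\mathbb E[N;\,N\le r]-o(1).$$
Since $\mathbb P(N=0)\to1$ and $\mathbb E[N;N\le r]\le1$, (13) yields $B_{m,k}\ge k^{-1}\mathbb E[N;N\le r]-o(1)$.

**Upper bound.** Choose $t\ge c^4$ with $b(t)/\min(t,m)^2\le2r$.

If $\min(t,m)<\log^4n$, then $2r\ge b_0/\log^8n$. Lemma A.4 gives $\mathbb E[N;N\le r]=\alpha-o(1)$, so the bound $B_{m,k}\le\alpha/k$ suffices.

Otherwise, let $\ell=\lfloor\min(t,m)/\log^3n\rfloor$ and $b=16k\,b(t)$. The polynomial
$$q(x)=1+(x/k-1)J_\ell(x/b)$$
has degree $2\ell-1\le m$, vanishes at zero, and is feasible in (1). Therefore
$$B_{m,k}\le\mathrm{FWER}+k^{-1}\mathbb E[N\,J_\ell(N/b)].$$

By (5) and Lemma A.3, the event $\{N>b\}$ contributes at most $n^{2\ell+1}e^{-t/(2c^2)}\le e^{-c^2/4}$ to this expectation. Since $b/\ell^2\lesssim r\log^6n$, the event $\{r\log^7n<N\le b\}$ contributes $O(\log^{-2}n)$. The rest is at most $\mathbb E[N;N\le r\log^7n]$. By (11), this equals $\mathbb E[N;N\le r]+o(1)$. ∎

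### A.3. Proof of Theorem 4.2

Only the lower bound is needed. Define $q$ and $P$ as above. Relations (12) and (13) used only $\mathrm{FWER}\to0$, so it suffices to show that
$$\liminf\,\mathbb E[N\,P(N-k);\,N\ge k]\ge\alpha.$$

**Step 1: the relevant range.** Put $Q_*=\lfloor b_0/(8Lm^2)\rfloor$. Lemma A.4 forces $b_0n^{-\delta+\varepsilon}\ge1$ for large $n$. Hence $Q_*/2\ge b_0n^{-\delta+\varepsilon}$, and $\mathbb E[N;N>Q_*/2]\to0$.

Choose a power of two $K'\to\infty$ with $K'\cdot\mathrm{FWER}\to0$. Let $x_*\ge K'$ be the least power of two with $\mathbb P(N\ge x_*)\ge x_*^{-2}$. Summing over dyadic intervals gives
$$\mathbb E[N;\,N<x_*]\le K'\cdot\mathrm{FWER}+4/K'\to0.$$
Since $\mathbb EN=\alpha$, the same estimate shows that $x_*$ exists.

**Step 2: point probabilities.** We claim that
$$\mathbb P(N=j)\ge\exp(-C\log^9j)\qquad\text{for }x_*\le j\le b_0/4.\tag{15}$$
If $\log j\ge(\log n)^{1/3}$, this follows from Lemma A.3 with $t=c^4$. So suppose $\log x_*\le\log j<(\log n)^{1/3}$. We use the notation from the proof of Lemma A.5.

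Given $W$, let $N''$ be Poisson with mean $\Lambda$. By Le Cam's Poisson approximation inequality and the integral estimate in (8), the total variation distance between $N$ and $N''$ is at most
$$\sum_i\mathbb E\bar\Phi(\zeta_i)^2+\mathbb E|\Lambda-\Lambda_0|\le\alpha\bar\Phi(z_0)+2n^{-\delta/5}\le3n^{-\delta/5}.$$

A Poisson variable with mean at most $x_*/4$ reaches $x_*$ with probability at most $(e/4)^{x_*}$. Hence $\mathbb P(\Lambda>x_*/4)\ge x_*^{-3}$, and so $u(x_*/4)\lesssim\sqrt{\log x_*}$. For $x_*\le x\le2n$, the convexity of $\psi$ and $\psi(0)^\gamma\le2$ give
$$u(x)\le u(x_*/4)\,\frac{(x/2)^{1/\gamma}-1}{(x_*/8)^{1/\gamma}-1}\lesssim\log x .$$

Restricting (10) to $0\le t\le1$ gives $1\ge xa\,\phi(u+1)/2$. So the density of $\Lambda$ at $x$ satisfies
$$\frac{\phi(u)}{ax}\ge\tfrac12\phi(u)\phi(u+1)\ge\exp(-C\log^2x).$$
When $\Lambda\in[j,j+1]$, we have $\mathbb P(N''=j\mid W)\gtrsim j^{-1/2}$. Thus $\mathbb P(N''=j)\ge\exp(-C'\log^2j)$. This is much larger than $3n^{-\delta/5}$, and (15) follows.

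**Step 3: summing over scales.** For an integer $Q\in[x_*,Q_*]$, use the nodes of (14) with this value of $Q$. They satisfy $x_*\le x_j+k\le\min(2Qj^3,b_0/4)$. By Lemma A.1, (12), (14) and (15),
$$\max_{|w|\le Q}|P(w)|\lesssim\sum_{j\ge1}\exp\Big\{C\log^9(2Qj^3)-\frac{\lfloor j/2\rfloor}{1+\log_2j}\Big\}\le\exp(C'\log^9Q).$$

Fix $\eta\in(0,1/2]$, and let constants now depend on $\eta$ too. By Lemma A.2, the set $\{x\in[0,Q/2]:|P(x)|\le e^{-\eta}\}$ has $O(\log^9Q)$ components and logarithmic length $O(\log\log Q)$.

For $i\ge0$, put $s_i=x_*^{2^i}$ and $Q_i=\min(2s_{i+1},Q_*)$, keeping only those $i$ with $s_i\le Q_*/2$. The intervals $[s_i,Q_i/2]$ cover $[x_*,Q_*/2]$. Lemma A.5 with $y=s_i$ and $\tau=\log^{-9}s_i$ gives
$$\mathbb E\big[N;\ s_i\le N\le Q_i/2,\ P(N-k)\le e^{-\eta}\big]\lesssim\frac{\log\log s_i}{\sqrt{\log s_i}}+\frac{\log^{18}s_i}{s_i}+\frac{\log^9n}{n^{\delta/5}} .$$

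There are $O(\log\log n)$ such indices, and $\log s_i=2^i\log x_*$ with $x_*\to\infty$. So the right sides sum to $o(1)$. Together with Step 1, this gives
$$\mathbb E[N\,P(N-k);\,N\ge k]\ge e^{-\eta}\alpha-o(1).$$
Let $\eta\downarrow0$. ∎

### A.4. Proofs of Theorem 3.2 and Corollary 3.1

We return to the notation of Section A.1, with constants depending on $\alpha$ and $\rho$. We may take $n$ large.

**Relative estimate.** Since $n\phi(c)\asymp c$, (6) gives
$$\nu([z,\infty))\asymp\bar\Phi\big((z-\sigma c)/\sqrt\rho\big)\qquad(\sigma c\le z\le c).$$
Also, $\mathbb P(\zeta<c)=\Psi_n$. Hence
$$F_n\asymp\nu([c,\infty))+\mathbb P(\zeta<c)\asymp\Psi_n.$$

If $4\le m^2\le n/12$, then (7) gives $B_m\asymp\bar\Phi((z_*-\sigma c)/\sqrt\rho)$. As $\bar\Phi(z_1)\asymp\bar\Phi(c_d)$, we have $|z_*-\max(c_d,\sigma c)|\lesssim1/c$. Therefore $B_m\asymp\Psi_m$.

If $m^2>n/12$, then $B_m\asymp F_n$ and $c-c_d\lesssim1/c$, with the same conclusion. If $m=1$, both sides are of order one.

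**Absolute estimate.** FWER is polynomially small, so (2) holds. The smallest eigenvalue is $1-\rho$, and $b(t)=n$ for $t\ge1/\rho$. Theorem 4.1 therefore gives
$$B_m=\alpha\,\mathbb P(N\le n/m^2\mid A_1)+o(1).$$

Given $X_1=x$, we have $\zeta\sim\mathcal N((c-\rho x)/\sigma,\rho)$. Given $A_1$, the excess $X_1-c$ tends to zero in probability. So $(\zeta-\sigma c)/\sqrt\rho$ converges in law to $\mathcal N(0,1)$, and $N/\{n\bar\Phi(\zeta)\}\to1$ in probability. It follows that $\bar\Phi^{-1}(\alpha N/n)-\zeta\to0$ in probability.

The event $\{N\le n/m^2\}$ equals $\{\bar\Phi^{-1}(\alpha N/n)\ge c_{m^2}\}$. Its conditional probability is therefore $\Psi_m+o(1)$, uniformly over $m^2\le n$. For $m^2>n$, both quantities are $o(1)$. This proves Theorem 3.2.

Parts 1 and 2 of Corollary 3.1 follow from $c_j=\sqrt{2\log j}+o(1)$. For part 3, note that $(c+1)(c-c_d)\ge\log(n/d)\to\infty$. By (3), $\Psi_m/\Psi_n\to\infty$. ∎
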